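\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Cox}{\mathrm{Cox}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dtv}{d_{TV}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Random smoothing turns long memory data into independent samples}

\bigskip

Abstract
\end{center}

Longla and Peligrad constructed normal confidence intervals for the mean of a stationary sequence by a random smoothing which effectively retains $m$ of the $n$ observations, where $m\,\var(\bar Y_n)\to0$. We show that under a condition of the same form the retained observations, listed in random order, are close in total variation to an i.i.d. sample. Every test and confidence set designed for independent data can then be applied to them. The main result is an inequality with absolute constants, which requires one-step conditional densities and no mixing. It gives a necessary and sufficient condition for every nondeterministic Gaussian sequence. For long memory linear processes with smooth, light-tailed innovations, the condition of Longla and Peligrad is itself necessary and sufficient, and we find the limit of the distance in the critical case.

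\section{Introduction and results}

Consider a stationary sequence $(Y_i)_{i\in Z}$ with marginal distribution $\pi$, mean $\mu$ and sample mean $\bar Y_n$. Under long memory, the limiting distribution of a statistic depends on fine features of the process, and it usually has to be derived anew for each statistic. For the mean, Longla and Peligrad (2018) avoided this difficulty by randomization. They generate i.i.d. variables $X_i$ with a bounded density $f$, independently of the data, and base normal confidence intervals on
\[
\hat r_n=\frac{1}{nh_nf(0)}\sum_{i=1}^nY_iK(X_i/h_n).
\]
The strength of the dependence enters only through a restriction on the bandwidth, for which it is enough that
\begin{equation}
nh_n\var(\bar Y_n)\to0. \label{LP}
\end{equation}

When $K$ is a uniform density, this procedure keeps about $nh_n$ randomly chosen observations and forgets their times. We ask whether this operation removes the dependence from the data altogether. Draw $m$ of the observations $Y_1,\dots,Y_n$ at random without replacement, and denote them by $Z_1,\dots,Z_m$, in the order of drawing. Set
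\[
\Delta_{n,m}=\dtv\big(\Law(Z_1,\dots,Z_m),\pi^{m}\big),
\]
where $\dtv(P,Q)=\sup_C|P(C)-Q(C)|$ and $\pi^m$ is the product measure. Note that $\Delta_{n,m}$ is nondecreasing in $m$. The number $\var(Y_0)/\var(\bar Y_n)$ is customarily called the effective sample size, and (\ref{LP}) says that $m\approx nh_n$ is negligible compared with it. Our question is whether the data really contain that many independent observations.

Randomized limit theorems for particular statistics were obtained by Song (2016), Leung (2022), Tempelman (2022) and Davydov and Tempelman (2022), the last of whom also treat the empirical process. Results in total variation are known for special structures. Diaconis and Freedman (1980) give a bound of the sharp order $cm/n$ for an urn with $c$ colors. Han and Niles-Weed (2024) obtain dimension-free bounds for randomly permuted independent variables, and deduce a de Finetti theorem for variables observed through independent noise. De Bernardini, Gallesco and Popov (2018) compare the whole unordered path of a Markov chain with an i.i.d. sample, for a compact state space and a H\"older transition density within $\varepsilon<1$ of the constant $1$. The recent preprint arXiv:2612.49079 gives a bound of order $m/n$ for subsamples in a network model; see also Arnese and Lacker (2026) on typical marginals of high-dimensional measures. We know of no earlier bound of this kind for a general sequence in which each observation influences the later ones, nor of a necessary and sufficient condition under long memory.

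Our setting is the following. The variables $Y_1,\dots,Y_n$ take values in a standard Borel space, each has distribution $\pi$, and they are adapted to some filtration $(\mathcal F_i)_{0\le i\le n}$. We assume that there are conditional densities,
\begin{equation}
P(Y_i\in dy\,|\,\mathcal F_{i-1})=g_i(y)\pi(dy). \label{dens}
\end{equation}
These are densities with respect to $\pi$, so $\pi$ itself need not have one. We write $\pi(u)=\int u\,d\pi$ and $\|u\|^2=\pi(u^2)$. Since $Eg_i=1$, the sample mean of the $g_i$ and its variance are
\[
\bar g_n=\frac1n\sum_{i=1}^ng_i,\qquad\var(\bar g_n)=E\|\bar g_n-1\|^2 .
\]
To cover densities which are not square integrable, let $w_1,\dots,w_n$ be i.i.d. standard exponential variables, independent of $\mathcal F_n$, and put
\[
G_n=\frac1n\sum_{i=1}^nw_ig_i,\qquad D_{n,m}=m\int\psi(G_n-1)\,d\pi,\qquad\psi(x)=\min(x^2,|x|).
\]
In limit statements $m=m_n$ and $n\to\infty$. Convergence in distribution is denoted by $\Rightarrow$.

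\begin{theorem}
\label{T1} Assume (\ref{dens}).

(i) For all $1\le m\le n$ we have $\Delta_{n,m}\le4m/n+12\,ED_{n,m}$. In particular,
\begin{equation}
\Delta_{n,m}\le16\,m\Big(\var(\bar g_n)+\frac1{n^2}\sum_{i=1}^nE\|g_i\|^2\Big). \label{main}
\end{equation}

(ii) If $m\le n/4$ and $D_{n,m}\to^P0$, then $\Delta_{n,m}\to0$.
\end{theorem}

Thus, if $(g_i)$ is stationary with $E\|g_1\|^2<\infty$ and $m=o(n)$, it suffices to impose condition (\ref{LP}) on $g_i$ in place of $Y_i$. For an urn with $c$ colors, letting $\mathcal F_0$ reveal all the draws gives $\bar g_n=1$ and $E\|g_i\|^2=c$. So (\ref{main}) contains the bound of Diaconis and Freedman up to a constant, and its order cannot be improved in general.

\begin{corollary}
\label{C} The coverage probability of any confidence set computed from $Z_1,\dots,Z_m$ differs from its value under i.i.d. sampling from $\pi$ by at most the right side of (\ref{main}). If $K$ vanishes outside $[-1,1]$, the same expression, with $m$ replaced by $2nh_n\sup f$, bounds the total variation distance between the law of $\hat r_n$ and its law for i.i.d. data.
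\end{corollary}

The first assertion is immediate. For the second, condition on the number of indices with $|X_i|\le h_n$. In random order, the corresponding $Y_i$ form a random subsample independent of the corresponding $X_i$, and (\ref{main}) is linear in $m$.

Under long memory the fluctuations of $G_n$ are often dominated by a single direction. In this case we can compute the limit of the distance.

\begin{theorem}
\label{T2} Assume (\ref{dens}), $m\to\infty$ and $m/n\to0$. Suppose there are a function $\phi$ with $\pi(\phi)=0$, $\|\phi\|=1$, and real random variables $\Theta_n\Rightarrow\Theta$ such that
\begin{equation}
m\int\psi\big(G_n-1-m^{-1/2}\Theta_n\phi\big)\,d\pi\to^P0. \label{exp}
\end{equation}
Then
\[
\Delta_{n,m}\to\dtv\big(\Law(W+\Theta),\Law(W)\big),
\]
where $W$ is standard normal and independent of $\Theta$.
\end{theorem}

The limit vanishes only if $\Theta=0$ a.s., as one sees from characteristic functions. The two theorems lead to necessary and sufficient conditions in the basic models. Write $\overline{Y_n^2}=\sum_{i=1}^nY_i^2/n$.

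\begin{theorem}
\label{T3} Let $(Y_i)_{i\in Z}$ be a stationary Gaussian sequence, standardized to mean $0$ and variance $1$, with $\tau^2=\var(Y_1\,|\,Y_i,\,i\le0)>0$. Then
\begin{equation}
\Delta_{n,m}\le152\,\tau^{-2}m\big(\var(\bar Y_n)+\var(\overline{Y_n^2})\big). \label{gauss}
\end{equation}
If the $Y_i$ are not independent and $m\ge2$, then $\Delta_{n,m}\to0$ if and only if
\[
m\,\var(\bar Y_n)\to0\quad\text{and}\quad m\,\var(\overline{Y_n^2})\to0 .
\]
For nonnegative covariances the second condition follows from the first.
\end{theorem}

No rate of decay or regularity of the covariances is assumed here. Next, consider the long memory linear process
\begin{equation}
Y_i=\mu+\xi_i+\sum_{j\ge1}a_j\xi_{i-j},\qquad a_j=j^{-\beta}l(j),\quad1/2<\beta<1, \label{lin}
\end{equation}
where $l$ is positive and slowly varying. The $\xi_i$ are i.i.d. and centered, with finite moments of all orders. We assume that they have a positive, twice continuously differentiable density $q$ such that, for some $C,r\ge0$,
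\begin{equation}
|q'(x)|+|q''(x)|\le C(1+|x|)^rq(x). \label{smooth}
\end{equation}
Normal and logistic densities, and centered finite mixtures of them, are examples.

\begin{theorem}
\label{T4} For the process (\ref{lin}), let $p$ be the density of $Y_0$ and $\mathcal I=\int(p')^2/p$. If $m\,\var(\bar Y_n)\to c\in[0,\infty]$, then
\[
\Delta_{n,m}\to\dtv\big(N(0,1+c\,\mathcal I),N(0,1)\big),
\]
where the limit is $1$ for $c=\infty$. Moreover, $\Delta_{n,m}\to0$ if and only if $m\,\var(\bar Y_n)\to0$.
\end{theorem}

Section 2 contains the proof of Theorem \ref{T1}. In Section 3 we prove Theorem \ref{T2} and show that, for Gaussian ARFIMA$(0,d,0)$ data, no other method produces an independent sample of a larger order. Theorems \ref{T3} and \ref{T4} are proved in Section 4, where we also treat reversible Markov chains. Section 5 collects some remarks.

\section{Proof of Theorem \ref{T1}}

The function $nG_n$ is the soft local time of Popov and Teixeira (2015). We borrow from them the idea that a dependent sample can be completed to a Poisson process. The difficulty is that $G_n$ depends on the sample in an arbitrary way. The main step, Proposition \ref{P}, shows that after thinning the sample behaves as a Poisson process with an independently chosen random intensity. This is in the spirit of the weak limit theorem of Kallenberg (1975). Classical compensator bounds, such as that of Brown (1983), involve an $L_1$ distance, which here is at least $m\pi(|G_n-1|)$. We need the much smaller quantity $m\|G_n-1\|^2$.

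Put $h=m/n$. We may assume $h\le1/4$, since otherwise the first inequality in (i) is trivial. Write $G=G_n$ and
\[
\tilde G=G\wedge2,\qquad A=m\|\tilde G-1\|^2,\qquad B=m\pi((G-2)_+),
\]
so that $D_{n,m}=A+B$. Let $\mathcal G=\mathcal F_n\vee\sigma(w_1,\dots,w_n)$.

Let $\Pi$ be the law of the Poisson process with intensity $m\pi$. For a random function $F\ge0$, let $\Cox(F)$ be the mixture of the Poisson laws with intensities $mF\pi$. For $a>0$, a bounded measurable real function $u$ and a finite point configuration $\eta$, define
\[
\Ex_a(u)(\eta)=e^{-a\pi(u)}\prod_{y\in\eta}(1+u(y)),\qquad\Ex=\Ex_m,
\]
where points are counted with multiplicity. We use the following standard facts (see Last and Penrose, 2017). A Poisson process with intensity $F\pi$ satisfies $E\prod(1+u(y))=e^{\pi(uF)}$. Hence, in $L_2(\Pi)$,
\begin{equation}
\langle\Ex(u),\Ex(v)\rangle_\Pi=e^{m\pi(uv)}. \label{fock}
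\end{equation}
For $u\ge-1$, $\Ex(u)$ is the density with respect to $\Pi$ of the Poisson law with intensity $m(1+u)\pi$. Finally, by uniqueness for Laplace functionals, the integrals of the functions $\Ex_a(u)$ determine a finite signed measure on configurations.

\bigskip

\textbf{Step 1. Independent thinning.} Keep each $Y_i$ independently with probability $h$, and let $\Xi$ be the resulting configuration. We claim that
\begin{equation}
\Delta_{n,m}\le2\dtv(\Law(\Xi),\Pi). \label{depo}
\end{equation}
Let $a$ and $a'$ be the probabilities of having at least $m$ points under $\Law(\Xi)$ and under $\Pi$. A Poisson variable with integer mean $m$ has median $m$, so $a'\ge1/2$. On this event, draw $m$ points without replacement. We obtain the measures $aQ$ and $a'\pi^m$, where $Q=\Law(Z_1,\dots,Z_m)$. Their difference $\sigma=aQ-a'\pi^m$ therefore satisfies $|\sigma(C)|\le\dtv(\Law(\Xi),\Pi)$ for every measurable set $C$. Now (\ref{depo}) follows from the identity
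\[
a'(Q(C)-\pi^m(C))=Q(C^c)\sigma(C)-Q(C)\sigma(C^c).
\]

\textbf{Step 2. Truncation.} Let $\Lambda_i=\sum_{j\le i}w_jg_j$. Call the index $i$ accepted if $\Lambda_i(Y_i)<2n$, and rejected otherwise. Let $\zeta$ be the configuration of the $Y_i$ with accepted indices, and let $J$ be the number of rejected indices. For bounded $v$ put
\[
M(v)=e^{-n\pi(v\tilde G)}\prod_{y\in\zeta}(1+v(y)).
\]

\begin{lemma}
\label{L} For every bounded $v$ and every $s\ge0$,
\[
E\big[M(v)(1+s)^Je^{-sB/h}\big]=1 .
\]
\end{lemma}

\textbf{Proof}. Let $c_i=(2n-\Lambda_{i-1})_+$, so that $i$ is accepted exactly when $w_ig_i(Y_i)<c_i(Y_i)$. For $t\ge0$ define
\begin{align*}
k_i(t,y)&=v(y)I(tg_i(y)<c_i(y))+sI(tg_i(y)\ge c_i(y)),\\
\Phi_i(t)&=\pi\big(v\min(tg_i,c_i)\big)+s\,\pi\big((tg_i-c_i)_+\big).
\end{align*}
The function $\Phi_i$ is Lipschitz and bounded below, $\Phi_i(0)=0$, and its right derivative is $\Phi_i'(t)=\pi(k_i(t,\cdot)g_i)$. Since $\sum_i\min(w_ig_i,c_i)=n\tilde G$ and $\sum_i(w_ig_i-c_i)_+=n(G-2)_+$, the variable in the lemma equals
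\[
\prod_{i=1}^n(1+k_i(w_i,Y_i))e^{-\Phi_i(w_i)}.
\]
Each factor is bounded. By (\ref{dens}), the conditional expectation of the $i$-th factor given $\mathcal F_{i-1}$ and $w_1,\dots,w_{i-1}$ is
\[
\int_0^\infty(1+\Phi_i'(t))e^{-t-\Phi_i(t)}dt=1 .
\]
Successive conditioning finishes the proof. $\square$

\bigskip

Take $v=0$ in the lemma. Differentiation at $s=0$, justified by $J\le n$ and $EB\le m$, gives $E(hJ)=EB$. The choice $s=h/\varepsilon$, together with $(1+s)^J\ge sJ$, gives $E[hJ\,I(B\le\varepsilon)]\le e\varepsilon$. Let $\tilde\Xi$ be obtained from $\Xi$ by deleting the points with rejected indices. Then, for every $\varepsilon>0$,
\begin{equation}
P(\tilde\Xi\ne\Xi)\le E(1\wedge hJ)\le\min\{EB,\ e\varepsilon+P(B>\varepsilon)\}. \label{trunc}
\end{equation}

\textbf{Step 3. Decoupling.}

\begin{proposition}
\label{P} For $T>0$ let $\theta_T=E[(e^{2A}-1)I(A\le T)]+P(A>T)$. Then
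\[
\dtv(\Law(\tilde\Xi),\Cox(\tilde G))\le\sqrt{h\theta_T}+P(A>T).
\]
\end{proposition}

\textbf{Proof}. Given $\mathcal G$, add to $\zeta$ a Poisson process with intensity $n(2-\tilde G)\pi$, and call the result $\eta$. For every bounded $v$,
\[
E[\Ex_{2n}(v)(\eta)\,|\,\mathcal G]=M(v).
\]
By Lemma \ref{L} we have $EM(v)=1$, so $\eta$ is a Poisson process with intensity $2n\pi$.

Fix bounded functions $u_1,\dots,u_d$, and put $M_j=M(hu_j)$ and $s_{jk}=m\pi(u_ju_k)$. Conditional expectation reduces variances, and $nh^2=hm$. Therefore, in the positive semidefinite order,
\begin{equation}
\big(\cov(M_j,M_k)\big)_{j,k}\le\big(e^{2hs_{jk}}-1\big)_{j,k}. \label{psd}
\end{equation}

Let $\nu_1=P(\tilde\Xi\in\cdot\,,A\le T)$. Let $\nu_2$ be the mixture of the Poisson laws with intensities $m\tilde G\pi$, taken over the event $\{A\le T\}$ only. Both measures have mass $P(A\le T)$. Put $U=\tilde G-1$. Since $\tilde\Xi$ is an independent thinning of $\zeta$,
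\[
E[\Ex(u)(\tilde\Xi)\,|\,\mathcal G]=e^{-m\pi(u)}\prod_{y\in\zeta}(1+hu(y))=M(hu)e^{m\pi(uU)}.
\]
Under the Poisson law with intensity $m\tilde G\pi$, the mean of $\Ex(u)$ is $e^{m\pi(uU)}$. So, for $F=\sum_jc_j\Ex(u_j)$ with real $c_j$,
\[
\int F\,d(\nu_1-\nu_2)=E\Big[I(A\le T)\sum_jc_j(M_j-1)e^{m\pi(u_jU)}\Big].
\]
We separate $U$ from the $M_j$ by writing, according to (\ref{fock}),
\[
e^{m\pi(u_jU)}=\langle\Ex(u_j/\sqrt2),\Ex(\sqrt2U)\rangle_\Pi .
\]
Introduce two random elements of $L_2(\Pi)$,
\[
V=\sum_jc_j(M_j-1)\Ex(u_j/\sqrt2),\qquad V'=I(A\le T)\Ex(\sqrt2U)-1.
\]
Because $EV=0$, we have $\int F\,d(\nu_1-\nu_2)=E\langle V,V'\rangle_\Pi$. By (\ref{fock}), $E\|V'\|_\Pi^2=\theta_T$. By (\ref{fock}), (\ref{psd}) and the Schur product theorem,
\begin{align*}
E\|V\|_\Pi^2&=\sum_{j,k}c_jc_k\cov(M_j,M_k)e^{s_{jk}/2}\le\sum_{j,k}c_jc_k(e^{2hs_{jk}}-1)e^{s_{jk}/2}\\
&=\sum_{r\ge0}\frac{(1/2+2h)^r-2^{-r}}{r!}\sum_{j,k}c_jc_ks_{jk}^r .
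\end{align*}
The inner sums are nonnegative, again by Schur's theorem. Convexity in $h\in[0,1/4]$ gives $(1/2+2h)^r-2^{-r}\le4h$. Hence
\[
E\|V\|_\Pi^2\le4h\sum_{j,k}c_jc_ke^{s_{jk}}=4h\|F\|_\Pi^2,
\]
and the Cauchy--Schwarz inequality yields
\[
\Big|\int F\,d(\nu_1-\nu_2)\Big|\le2\sqrt{h\theta_T}\,\|F\|_\Pi .
\]
By the Riesz theorem there is $\ell\in L_2(\Pi)$, with $\|\ell\|_\Pi\le2\sqrt{h\theta_T}$, such that $\nu_1-\nu_2$ and $\ell\,\Pi$ give the same integral to every $\Ex(u)$. These two signed measures thus coincide. Their total mass is zero, so
\[
\sup_C|\nu_1(C)-\nu_2(C)|=\frac12\int|\ell|\,d\Pi\le\sqrt{h\theta_T}.
\]
The remaining parts of $\Law(\tilde\Xi)$ and $\Cox(\tilde G)$ both have mass $P(A>T)$. $\square$

\bigskip

\textbf{Step 4. Removal of the random intensity.} We start with (ii). Here $A\to^P0$ and $B\to^P0$, so (\ref{trunc}) and Proposition \ref{P} with $T=1$ give $\dtv(\Law(\Xi),\Cox(\tilde G))\to0$. Since $\|\Ex(\tilde G-1)-1\|_\Pi^2=e^A-1$, we also have
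\[
\dtv(\Cox(\tilde G),\Pi)\le E\big[1\wedge(e^A-1)^{1/2}\big]\to0 .
\]
By (\ref{depo}), this proves (ii).

For (i), put $\delta=EA+EB$; we may assume $\delta\le1$. Since $\theta_1\le9EA$, (\ref{trunc}) and Proposition \ref{P} give
\begin{equation}
\dtv(\Law(\Xi),\Cox(\tilde G))\le EB+3\sqrt{h\delta}+EA\le\tfrac32h+\tfrac52\delta. \label{e1}
\end{equation}
Because $EG=1$, the nonrandom function $b=E(G-2)_+=1-E\tilde G$ takes values in $[0,1]$, and $m\pi(b)=EB$. Set
\[
H=(\tilde G-1)I(A\le1)+b.
\]
On $\{A\le1\}$, passing from $\tilde G$ to $1+H$ adds a Poisson process with total intensity $EB$. Therefore
\begin{equation}
\dtv(\Cox(\tilde G),\Cox(1+H))\le P(A>1)+EB\le\delta. \label{e2}
\end{equation}
Next, $EH=-E[(\tilde G-1)I(A>1)]$, so $\sqrt m\|EH\|\le E[A^{1/2}I(A>1)]\le\delta$. Also
\[
m\|H\|^2\le2A\,I(A\le1)+2EB,
\]
which is at most $4$ and has mean at most $2\delta$. Let $H'$ be an independent copy of $H$, and let $S=m\pi(HH')$. Then $|S|\le4$, $ES\le\delta^2$ and $ES^2\le4\delta^2$. The density of $\Cox(1+H)$ with respect to $\Pi$ is $E\Ex(H)$, and $e^x\le1+x+4x^2$ for $|x|\le4$. Hence, by (\ref{fock}),
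\begin{equation}
4\dtv(\Cox(1+H),\Pi)^2\le\|E\Ex(H)-1\|_\Pi^2=Ee^S-1\le17\delta^2. \label{e3}
\end{equation}
Relations (\ref{e1})--(\ref{e3}) give $\dtv(\Law(\Xi),\Pi)\le2h+6\delta$, and (\ref{depo}) gives the first inequality in (i). Finally, (\ref{main}) follows from $\|g_i\|\ge1$ and
\[
ED_{n,m}\le mE\|G-1\|^2=m\,\var(\bar g_n)+\frac m{n^2}\sum_{i=1}^nE\|g_i\|^2.\qquad\square
\]

\section{The critical size of the subsample}

\textbf{Proof of Theorem \ref{T2}}. Write $G_n=1+x+z$, where $x=m^{-1/2}\Theta_n\phi$, and let $R=\psi(z)+x^2\min(1,x^2)$. By (\ref{exp}), the tightness of $\Theta_n$ and dominated convergence, $m\pi(R)\to^P0$. We have the pointwise inequalities
\begin{equation}
\psi(G_n-1)\le2x^2+2\psi(z),\quad(G_n-2)_+\le4R,\quad(\sqrt{G_n}-1-x/2)^2\le CR, \label{three}
\end{equation}
with an absolute constant $C$. The first holds because $\sqrt\psi$ is subadditive. The second follows from $(x+z-1)_+\le(|x|-\frac12)_++(|z|-\frac12)_+$. For the third, when $|x|\le1/2$ use $(\sqrt{G_n}-\sqrt{1+x})^2\le2\psi(z)$ and $|\sqrt{1+x}-1-x/2|\le x^2$. When $|x|>1/2$, use $(\sqrt{G_n}-1)^2\le\psi(G_n-1)$ and the first inequality.

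Apply the construction of Section 2 with $2m$ in place of $m$. By (\ref{three}), $A$ is bounded in probability and $B\to^P0$. Also $h\to0$ and $\theta_T\le e^{2T}$. Letting first $n$ and then $T$ tend to infinity in Proposition \ref{P}, and using (\ref{trunc}) and $\dtv(\Cox(\tilde G),\Cox(G_n))\le E(1\wedge B)$, we obtain
\[
\dtv(\Law(\Xi),\Cox(G_n))\to0.
\]
With probability tending to one, $\Xi$ has at least $m$ points. The same is then true under $\Cox(G_n)$. Drawing $m$ points from each configuration gives
\begin{equation}
\dtv\big(\Law(Z_1,\dots,Z_m),E[(\hat G\pi)^m]\big)\to0,\qquad\hat G=G_n/\pi(G_n). \label{mix}
\end{equation}
Since $\pi(G_n)=n^{-1}\sum w_i=1+o_P(m^{-1/2})$, the last inequality in (\ref{three}) implies
\begin{equation}
\|\sqrt m(\hat G^{1/2}-1)-\Theta_n\phi/2\|\to^P0. \label{qmd}
\end{equation}

Let $Z'=(Z'_1,\dots,Z'_m)$ have law $\pi^m$ and be independent of $(\hat G,\Theta_n)$. Put $L_n=\prod_j\hat G(Z_j')$ and $T_n=m^{-1/2}\sum_j\phi(Z_j')$. We recall Le Cam's expansion (van der Vaart and Wellner, 1996, Lemma 3.10.11): if nonrandom densities $f_n$ satisfy $\sqrt m(f_n^{1/2}-1)\to\theta\phi/2$ in $L_2(\pi)$, then
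\[
\prod_jf_n(Z_j')-\exp(\theta T_n-\theta^2/2)\to^P0.
\]
By a subsequence argument this is uniform over bounded $\theta$ and over approximation errors bounded by a given null sequence. So, by (\ref{qmd}), it applies conditionally on $(\hat G,\Theta_n)$.

By the central limit theorem and quantile coupling there are standard normal variables $W_n$ such that $T_n-W_n\to^P0$ and $(Z',W_n)$ is independent of $(\hat G,\Theta_n)$. Then
\[
L_n-L_n'\to^P0,\qquad\text{where }L_n'=\exp(\Theta_nW_n-\Theta_n^2/2).
\]
Both variables have mean one. The $L_n'$ converge in law to a variable with mean one, so they are uniformly integrable. Hence $E|L_n-L_n'|=2E(L_n'-L_n)_+\to0$.

Now condition on $(Z',W_n)$. The conditional mean of $L_n$ is the density of the mixture in (\ref{mix}) with respect to $\pi^m$, evaluated at $Z'$. The conditional mean of $L_n'$ is the density of $\Law(W+\Theta_n)$ with respect to $\Law(W)$, evaluated at $W_n$. It follows that
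\[
\Delta_{n,m}-\dtv(\Law(W+\Theta_n),\Law(W))\to0 .
\]
By Scheff\'e's lemma, $\Law(W+\Theta_n)\to\Law(W+\Theta)$ in total variation. $\square$

\bigskip

One may ask whether a more elaborate transformation of the data gives a much larger independent sample. In the standard long memory model it does not, even when the covariances are known.

\begin{proposition}
\label{opt} Let $(Y_i)$ be stationary and Gaussian, with unknown mean $\mu$ and a positive, decreasing, convex covariance sequence $\gamma(k)$, $k\ge0$, with $\gamma(0)=1$. Suppose that a possibly randomized function of $Y_1,\dots,Y_n$ has, for every $\mu$, a law within $1/4$ of $N(\mu,1)^m$ in total variation. Then $m\le16/\gamma(n)$.
\end{proposition}

\textbf{Proof}. By P\'olya's criterion, $(\gamma(k)-\gamma(n))_+$ is a covariance sequence. So the data can be generated by adding a single $N(\mu,\gamma(n))$ variable to all the coordinates of an independent vector whose law does not depend on $\mu$. The laws of the data for the means $0$ and $\mu>0$ are therefore at distance at most $0.4\,\mu/\sqrt{\gamma(n)}$. For $\mu=4/\sqrt m$, the distance between $N(0,1)^m$ and $N(\mu,1)^m$ is $P(|W|\le2)>0.9$. The triangle inequality gives $0.9\le0.5+1.6/\sqrt{m\gamma(n)}$. $\square$

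\bigskip

The proposition applies to Gaussian ARFIMA$(0,d,0)$ sequences with $0<d<1/2$. For them $\gamma(n)$ and $\var(\bar Y_n)$ are both of order $n^{2d-1}$. Random subsampling attains every size $o(n^{1-2d})$, and no method goes beyond $O(n^{1-2d})$.

\section{Applications to Gaussian, linear and Markov sequences}

In this section $C$ denotes constants which may change from line to line.

\bigskip

\textbf{Example 1. Gaussian sequences.} We prove Theorem \ref{T3}. Let $\gamma(k)=\cov(Y_0,Y_k)$, let $\Gamma=(\gamma(i-j))_{i,j\le n}$, and put
\[
V_r=\frac1{n^2}\sum_{i,j=1}^n\gamma(i-j)^r,\qquad r=1,2.
\]
Then $V_1=\var(\bar Y_n)$ and $V_2=\var(\overline{Y_n^2})/2\ge1/n$. If $\gamma\ge0$, then $V_2\le V_1$, which is the last assertion of the theorem.

Use the natural filtration. Let $\hat Y_i=E(Y_i|\mathcal F_{i-1})$ and $c_{ij}=\cov(\hat Y_i,\hat Y_j)$, so that $|c_{ij}|\le c_{ii}=1-\tau^2$. The conditional law of $Y_i$ is $N(\hat Y_i,\tau^2)$. Expanding $g_i$ in Hermite polynomials by Mehler's formula, we find
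\[
E\pi(g_ig_j)=\sum_{k\ge0}c_{ij}^k=\frac1{1-c_{ij}}\le1+c_{ij}+\tau^{-2}c_{ij}^2 .
\]
In particular $E\|g_i\|^2=\tau^{-2}$. The variables $Y_i-\hat Y_i$ are uncorrelated, with variance at most one. So $0\le(c_{ij})\le2\Gamma+2\,\mathrm{Id}$ in the positive semidefinite order. The Hilbert--Schmidt norm is monotone on positive semidefinite matrices, and therefore
\[
\frac1{n^2}\sum_{i,j}c_{ij}\le2V_1+\frac2n,\qquad\frac1{n^2}\sum_{i,j}c_{ij}^2\le16V_2 .
\]
Now (\ref{main}) gives $\Delta_{n,m}\le16m(2V_1+19\tau^{-2}V_2)$, which implies (\ref{gauss}) and the sufficiency of the conditions.

For necessity, let $H_1(x)=x$ and $H_2(x)=(x^2-1)/\sqrt2$. Fix $r\in\{1,2\}$ and put
\[
T=m^{-1/2}\sum_{j=1}^mH_r(Z_j),\qquad\bar H=\frac1n\sum_{i=1}^nH_r(Y_i).
\]
Then $E\bar H^2=V_r$ and $ET^2=1+(m-1)(nV_r-1)/(n-1)$. Since $\bar H$ is a Gaussian polynomial of degree at most two, $E\bar H^4\le CV_r^2$. A convex function of a sum has no larger mean under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Applying this conditionally on the data, we get
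\[
E(T-\sqrt m\bar H)^4\le\frac3n\sum_{i=1}^nE(H_r(Y_i)-\bar H)^4\le C.
\]
Thus $ET^4\le C(1+mV_r)^2$. For an i.i.d. sample, the same statistic has second moment one and a bounded fourth moment. A maximal coupling and the Cauchy--Schwarz inequality give
\begin{equation}
(m-1)\frac{nV_r-1}{n-1}\le C(1+mV_r)\Delta_{n,m}^{1/2}. \label{low}
\end{equation}

Suppose that $\Delta_{n,m}\to0$, but $mV_r\ge\varepsilon>0$ along a subsequence. By monotonicity we may decrease $m$ to $\max(2,\lceil\varepsilon/V_r\rceil)$, and then $\varepsilon\le mV_r\le\varepsilon+2$. The right side of (\ref{low}) tends to zero. If $nV_r>1$, the left side is at least $(\varepsilon/2)(1-1/(nV_r))$. So we reach a contradiction whenever $\liminf nV_r>1$ along the subsequence.

For $r=2$ this is the case, because $\gamma(k)\neq0$ for some $k\ge1$. Hence $mV_2\to0$ for the original $m$, and in particular $m/n\to0$. For $r=1$ we then have $nV_1\ge\varepsilon n/m\to\infty$ along the subsequence. So $mV_1\to0$ as well. $\square$

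\bigskip

Total variation does not increase under measurable maps. So (\ref{gauss}) also bounds the distance for any sequence $(F(Y_i))$, whatever the Hermite rank or the tails of $F(Y_0)$.

\bigskip

\textbf{Example 2. Linear processes.} We prove Theorem \ref{T4}, taking $\mu=0$. It is standard that $\var(\bar Y_n)=n^{1-2\beta+o(1)}$. Since $\Delta_{n,m}$ is monotone in $m$, all the assertions follow from the case $0<c<\infty$, by comparison with the sizes $\lfloor c/\var(\bar Y_n)\rfloor$. In that case $m=n^{2\beta-1+o(1)}$, and we shall verify (\ref{exp}).

Let $\mathcal F_i=\sigma(\xi_j,j\le i)$ and $\hat Y_i=Y_i-\xi_i$. Put $a_j=0$ for $j\le0$, so that $\hat Y_i=\sum_ka_{i-k}\xi_k$. By Rosenthal's inequality, $\hat Y_i$ has moments of all orders. By (\ref{smooth}), $q'$ and $q''$ are integrable, so $q$ and $q'$ are bounded. We have
\[
p(y)=Eq(y-\hat Y_0),\qquad p'(y)=Eq'(y-\hat Y_0),\qquad g_i(y)=\frac{q(y-\hat Y_i)}{p(y)}.
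\]
The Cauchy--Schwarz inequality gives $0<\mathcal I\le\int(q')^2/q<\infty$. Set
\[
\phi=-\frac{p'}{p\sqrt{\mathcal I}},\qquad\Theta_n=\frac{\sqrt{m\mathcal I}}n\sum_{i=1}^n\hat Y_i .
\]
The standardized partial sums of a linear process with i.i.d. square integrable innovations are asymptotically normal whenever their variance tends to infinity (Ibragimov and Linnik, 1971, Theorem 18.6.5). As $m/n\to0$, replacing $Y_i$ by $\hat Y_i$ has a negligible effect, so $\Theta_n\Rightarrow N(0,c\,\mathcal I)$. Furthermore $G_n-1-m^{-1/2}\Theta_n\phi=R_n/p$, where
\begin{gather*}
R_n(y)=\frac1n\sum_{i=1}^nF_i+\frac1n\sum_{i=1}^n(w_i-1)q(y-\hat Y_i),\\
F_i=q(y-\hat Y_i)-p(y)+p'(y)\hat Y_i .
\end{gather*}
We need a bound on $R_n(y)$ which remains useful when $p(y)$ is small.

For real $x,u,v$ let $L=1+C(1+|x|+|u|+|v|)^r$, with $C,r$ from (\ref{smooth}). Let $\Sigma$ be the sum of the values of $q$ at $x$, $x+u$, $x+v$ and $x+u+v$. Then
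\begin{gather}
|q(x+u)-q(x)-uq'(x)|\le2L^2u^2(q(x)+q(x+u)), \label{d1}\\
|q(x+u+v)-q(x+u)-q(x+v)+q(x)|\le e^2L^2|uv|\Sigma. \label{d2}
\end{gather}
Indeed, between the four points we have $|q'|\le Lq$ and $|q''|\le Lq$, so $q$ changes by a factor of at most $e$ over a step of length $1/L$. In each of the variables $u,v$ which is at most $1/L$ in absolute value, use Taylor's formula. In the others, use the triangle inequality together with $1\le L|u|$ or $1\le L|v|$.

Let $\nabla_k$ denote the change caused by replacing $\xi_k$ with an independent copy $\xi_k'$. For $k\ne l$, apply (\ref{d1}) and (\ref{d2}) with
\[
x=y-\hat Y_i,\qquad u=a_{i-k}(\xi_k-\xi_k'),\qquad v=a_{i-l}(\xi_l-\xi_l').
\]
The left side of (\ref{d2}) is $|\nabla_k\nabla_lF_i|$. The variable
\[
E[q(x+u)-q(x)-uq'(x)\,|\,\xi_k']
\]
has, up to an additive constant, the same law as $E(F_i|\xi_k)$. Each of the four points has the law of $y-\hat Y_0$.

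Fix $0<\delta<1/2$. Since $q$ is bounded, H\"older's inequality shows that for any such point $x^*$ and any variable $Q\ge0$,
\[
E[Q\,q(x^*)^2]\le C(EQ^{1/\delta})^\delta p(y)^{1-\delta}.
\]
Every moment of $L/(1+|y|)^r$ is bounded uniformly in $y,i,k,l$. So, with $\omega(y)=C_\delta(1+|y|)^{4r}p(y)^{1-\delta}$,
\[
\var\,E(F_i|\xi_k)\le a_{i-k}^4\,\omega(y),\qquad E(\nabla_k\nabla_lF_i)^2\le a_{i-k}^2a_{i-l}^2\,\omega(y).
\]
The Hoeffding decomposition of a square integrable function $F$ of the $\xi_k$ gives
\[
\var F\le\sum_k\var\,E(F|\xi_k)+\sum_{k<l}E(\nabla_k\nabla_lF)^2 .
\]
We apply this to the centered variable $F=\sum_iF_i$ and use Minkowski's inequality:
\[
EF^2\le\omega(y)\sum_{k,l}\Big(\sum_{i=1}^na_{i-k}a_{i-l}\Big)^2=\omega(y)\sum_{i,j=1}^n\Big(\sum_ka_{i-k}a_{j-k}\Big)^2 .
\]
The last inner sum is $O((1+|i-j|)^{1-2\beta+\varepsilon})$ for each $\varepsilon>0$. The second term of $R_n(y)$ has variance at most $Cp(y)/n$. Altogether,
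\[
ER_n(y)^2\le\rho_n\omega(y),\qquad\rho_n=n^{-\min(1,4\beta-2)+o(1)} .
\]
Finally, $\psi(x)\le|x|^{2-2\delta}$. By Jensen's inequality,
\begin{align*}
mE\int\psi(R_n/p)\,p\,dy&\le m\int(\rho_n\omega)^{1-\delta}p^{2\delta-1}dy\\
&\le Cm\rho_n^{1-\delta}\int(1+|y|)^{4r}p(y)^{\delta^2}dy .
\end{align*}
The last integral is finite by H\"older's inequality, since $p$ has moments of all orders. Because $\min(1,4\beta-2)>2\beta-1$, we have $m\rho_n^{1-\delta}\to0$ for small enough $\delta$. This proves (\ref{exp}), and Theorem \ref{T2} gives the result. $\square$

\bigskip

\textbf{Example 3. Reversible Markov chains.} First let $(Y_i)$ be a stationary, ergodic, reversible chain with a transition density $Q(x,y)$ with respect to $\pi$, and assume $\kappa=\iint Q^2d\pi\,d\pi<\infty$. Then
\[
Q(x,y)=1+\sum_j\lambda_j\phi_j(x)\phi_j(y),
\]
with centered orthonormal $\phi_j$ and $\rho=\sup_j(\lambda_j)_+<1$. Here $g_i=Q(Y_{i-1},\cdot)$ and $E\|g_i\|^2=\kappa$. The sample mean of $\phi_j(Y_i)$ has variance at most $2/(n(1-\rho))$, and $\sum_j\lambda_j^2\le\kappa$. So (\ref{main}) gives
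\[
\Delta_{n,m}\le\frac{48\,\kappa}{1-\rho}\cdot\frac mn .
\]

For a chain with long memory, take $(\chi_i)$ from Example 2 of Zhao, Woodroofe and Voln\'y (2010), which was also considered by Longla and Peligrad. The variables $s_i=\mathrm{sign}(\chi_i)$ are symmetric, and $n^{-1/\alpha}\sum_{i=1}^ns_i\Rightarrow S_\alpha$, a nondegenerate symmetric stable variable of index $1<\alpha<2$. Suppose we observe
\[
Y_i=\mu+s_i+\varepsilon_i,
\]
where the errors are i.i.d., independent of the chain, and have an arbitrary, possibly degenerate, distribution. The laws of $\mu\pm1+\varepsilon_0$ have densities $1\pm u$ with respect to $\pi$, where $|u|\le1$ and $\|u\|>0$. If we include the whole chain in $\mathcal F_0$, then $g_i=1+s_iu$ and $E\|G_n-\bar g_n\|^2\le4/n$. For $m\sim cn^{2-2/\alpha}$, condition (\ref{exp}) holds with $\phi=u/\|u\|$ and $\Theta_n=\sqrt m\,\|u\|\sum_is_i/n$. Therefore
\[
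\Delta_{n,m}\to\dtv\big(\Law(W+\sqrt c\,\|u\|S_\alpha),\Law(W)\big).
\]
By monotonicity, $\Delta_{n,m}\to0$ if and only if $m=o(n^{2-2/\alpha})$.

\section{Conclusion and remarks}

Condition (\ref{LP}) was introduced to obtain a central limit theorem for one statistic. For the linear processes (\ref{lin}), and for dependent, nondeterministic Gaussian sequences with nonnegative covariances, it marks exactly the range in which a random subsample cannot be distinguished from an i.i.d. sample. In this range Student intervals, intervals for quantiles, bootstrap intervals and confidence bands for a density all keep their asymptotic i.i.d. coverage, with no separate proof for each.

The random order matters. Consider a nondeterministic Gaussian sequence with $\gamma(k)\sim Ck^{-\alpha}$, where $C>0$ and $1/2<\alpha<1$. Suppose that $m$ observations are kept at spacing $k=\lfloor n/m\rfloor$, in time order. The distance between $N(0,\Sigma)$ and $N(0,\mathrm{Id})$ is at least a constant times $\min(1,\|\Sigma-\mathrm{Id}\|_{HS})$ (Devroye, Mehrabian and Reddad, 2018). So approximate independence requires $m\gamma(k)^2\to0$, that is, $m=o(n^{2\alpha/(1+2\alpha)})$. Theorem \ref{T3} allows $m=o(n^\alpha)$. For the Gaussian ARFIMA$(0,0.09,0)$ model simulated by Longla and Peligrad, the two exponents are about $0.62$ and $0.82$.

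Some assumption such as (\ref{dens}) is needed. Repeat every term of a continuous i.i.d. sequence twice, and shift the time origin at random. The sample mean of every square integrable function then has variance $O(1/n)$, yet ties reveal the dependence as soon as $m/\sqrt n\to\infty$.

Our results have two limitations. As with (\ref{LP}), the choice of $m$ requires a bound on the strength of the memory, and we do not select $m$ from the data. Also, we do not know the weakest conditions on the innovations under which Theorem \ref{T4} holds.

\end{document}
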